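# TEMPGRAD: Õ(√d) Adaptation to an Unknown Strong Convexity Matrix under Isotropic Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a function on $\mathbb R^d$ be strongly convex with respect to a matrix $H$ with smallest eigenvalue $\lambda$, and let its gradients be observed with noise of variance $\sigma^2$ in every direction. If $H$ is known, the noise contributes $\sigma^2\operatorname{tr}(H^{-1})/\epsilon$ to the iteration complexity. In the bounds for stochastic gradient descent and for variants of ADAGRAD it contributes $d\sigma^2/(\lambda\epsilon)$, which can be larger by a factor of order $d$.

We propose a method, TEMPGRAD, that knows $\lambda$ but nothing else about $H$, and whose leading complexity term is within $O(\sqrt d\log^3(ed))$ of the complexity with known $H$. It never estimates $H$. It runs stochastic gradient descent at two step sizes: the small one smooths the objective, and the large one turns the objective into its own mirror map. The result is for unconstrained problems with Gaussian noise and subgradients of at most linear growth. The objective may be non-smooth. For smooth objectives we extend the bound, with constant success probability, to non-Gaussian noise with bounded covariance and fourth moments.

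## 1. Introduction

Adaptive gradient methods are meant to perform as if the geometry of the problem had been given in advance. Chen et al. (2018) observed that, for strongly convex problems, the bounds for ADAGRAD and its variants are linear in the dimension. Their method SADAGRAD reduces this dependence when stochastic gradients are sparse. It describes curvature by one number, so every direction is charged as if it were the flattest. When all coordinates are equally noisy, the linear dependence returns, even if only one direction is flat.

This paper reduces that dependence by adapting to the curvature. We consider

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)-\tfrac12w^\top Hw\ \text{ is convex},\qquad H\succeq\lambda I,\quad \lambda>0, \tag{1}$$

where the matrix $H$ is unknown and need not be diagonal. Let $w_*$ be the minimizer and $F_*=F(w_*)$. A query at $w$ returns a fresh sample

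$$\hat g(w)=g(w)+\sigma\xi,\qquad \mathrm E g(w)\in\partial F(w),\qquad \mathrm E\|g(w)\|^2\le G^2+L^2\|w-w_*\|^2, \tag{2}$$

where $\xi\sim N(0,I)$ is independent of $g(w)$. The constant $G$ accounts for non-smoothness and for any further noise. For an $L$-smooth $F$ with $g=\nabla F$, we have $G=0$. The algorithm is given $\lambda,\sigma,G,L$, a point $w_0$, and $\epsilon_0\ge F(w_0)-F_*$.

Suppose $\lambda=\lambda_{\min}(H)$. To reach expected error $\epsilon$, stochastic gradient descent (SGD) and SGD preconditioned by $H^{-1}$ have the leading complexity terms

$$N_{\rm SGD}=\frac{d\sigma^2+G^2}{\lambda\epsilon},\qquad N_H=\frac{\sigma^2\operatorname{tr}(H^{-1})+G^2/\lambda}{\epsilon}.$$

For small $\epsilon$, the order of $N_H$ is unimprovable already for quadratics, where the problem is Gaussian mean estimation. The ratio $N_{\rm SGD}/N_H$ can be of order $d$. How much of this ratio can be recovered without knowing $H$?

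Estimating a Hessian does not answer the question, because $H$ is only a lower bound on the curvature. The Hessian may fail to exist at $w_*$, or change abruptly at the scale of the target accuracy. Our contributions are as follows.

- Under (1) and (2), TEMPGRAD attains the leading term $O(\sqrt d\log^2(ed)\,N_H)$ when one scalar parameter is set suitably (Theorem 1). The remaining term is polynomial in $d$ and $L/\lambda$, and logarithmic in $\epsilon_0/\epsilon$. Each oracle call costs $O(d)$ arithmetic operations.
- For smooth objectives, the same leading term holds with success probability $2/3$ for non-Gaussian noise. The noise covariance may be unknown and depend on the query, provided it is at most $\sigma^2I$ and fourth moments are bounded (Theorem 2).
- Under (1) and (2), a variant needs no information on $H$ besides $\lambda$ and loses one more logarithmic factor (Theorem 3).

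Unlike Chen et al. (2018), we do not treat constraints or the weaker second-order growth condition. We also do not prove that the factor $\sqrt d$ is necessary.

## 2. Related Work

Epoch-GD (Hazan & Kale, 2011) is optimal when only a scalar curvature bound and a bound on the gradient norm are assumed. ADAGRAD (Duchi et al., 2011) and SADAGRAD refine the dependence on the gradients. When each coordinate carries noise $\sigma$, the SADAGRAD bound is of order $d\sigma^2/(\lambda\epsilon)$. The full-matrix MetaGrad bound (van Erven et al., 2021) leads to the same order, up to logarithms. Coordinate-wise methods (Cutkosky & Orabona, 2018; van Erven et al., 2021) can exploit curvature that is aligned with the axes. Carmon & Hinder (2024) study the price of adapting to unknown scalar parameters.

A second line of work obtains rates governed by the Hessian at the optimum. The asymptotic theory includes Polyak & Juditsky (1992) and Duchi & Ruan (2021). Finite-sample results for smooth problems include Moulines & Bach (2011), Frostig et al. (2015), and Jiang & Pananjady (2026). These rates are sharper than ours once a quadratic model at $w_*$ is accurate. Conditions (1) and (2) provide no such model, at any accuracy. Zhu et al. (2016) adapt to the local shape of a general convex function in one dimension.

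Our method combines known components. Smoothing by a Gibbs integral and estimating its gradient by Langevin steps is the idea of Entropy-SGD (Chaudhari et al., 2017). The same measures appear in the proximal sampler of Lee et al. (2021). We analyze the Langevin steps by the technique of Durmus et al. (2019). The outer loop is accelerated dual averaging (Xiao, 2010; see also Lan, 2012), restarted as in Epoch-GD and SADAGRAD. Log-partition functions define the geometry in Bubeck & Eldan (2015) and Abernethy & Hazan (2016). The new step is to build the mirror map from the unknown objective at a second, higher temperature.

## 3. Preliminaries and a Sampling Sub-routine

We write $\|x\|_A^2=x^\top Ax$, $W$ for the 2-Wasserstein distance, and $\mathrm{Ent}$ for differential entropy. The letter $C$ denotes an absolute constant that may change between occurrences.

Given a weight $\gamma>0$, a temperature $\tau>0$ and a center $y$, define

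$$U_y(x)=F(x)+\frac\gamma2\|x-y\|^2,\qquad \pi_y\propto e^{-U_y/\tau},\qquad \Phi(y)=-\tau\log\int e^{-U_y(x)/\tau}dx .$$

Let $m(y)$ be the mean of $\pi_y$. All proofs are in the appendix.

**Lemma 1.** *Let $X\sim\pi_y$.*

*(a) $\operatorname{Cov}(X)\preceq\tau(H+\gamma I)^{-1}$, $\nabla\Phi(y)=\gamma(y-m(y))$, and $\nabla m(y)=(\gamma/\tau)\operatorname{Cov}(X)$.*

*(b) $\Phi(y)\le \mathrm EU_y(Y)-\tau\,\mathrm{Ent}(Y)$ for every $Y$ with a density and finite second moment, with equality for $Y=X$.*

*(c) $\mathrm E\|X-y\|^2+\mathrm E\|X-w_*\|^2\le\|y-w_*\|^2+2\tau d/\gamma$.*

*(d) $\Phi$ is convex and $\gamma$-smooth, and has a minimizer $y_*$ with $F(y_*)-F_*\le\tau d$.*

*(e) $U_y(m(y))-F_*\le2(\Phi(y)-\Phi(y_*))+2\tau d$.*

SGD on $U_y$ approximately samples from $\pi_y$, with the oracle noise serving as part of the thermal noise.

> **Algorithm 1** SAMPLE$(y,\gamma,\tau,h,n)$
>
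> 1. Set $x_0=y$.
> 2. For $i=0,\dots,n-1$, draw a fresh $\xi_i'\sim N(0,I)$ and set
> $$x_{i+1}=x_i-h\big(\hat g(x_i)+\gamma(x_i-y)\big)+\sqrt{2h\tau-h^2\sigma^2}\,\xi_i'.$$
> 3. Output $x_n$.

**Proposition 1.** *If $h\sigma^2\le2\tau$, $h(L^2+\gamma^2)/\gamma\le\delta\le1/4$, and $n\ge3\log(1/\delta)/(h\gamma)$, then*

$$W^2(\mathrm{law}(x_n),\pi_y)\le C\left(\frac{hG^2}{\gamma}+\delta\|y-w_*\|^2+\frac{\delta\tau d}{\gamma}\right).$$

**Remark:** The usual SGD error term $hd\sigma^2/\gamma$ is absent because the target is $\pi_y$ and not the minimizer of $U_y$.

We also use a standard bound. For an affine subspace $\mathcal A\ni y$, let $\mathrm{SGD}_{\mathcal A}(y,h,n)$ take $n$ projected stochastic gradient steps of size $h$ from $y$ and return the average of the query points.

**Lemma 2.** *If $\dim\mathcal A\le q$ and $hL^2\le\lambda/2$, then for every $x\in\mathcal A$ the output $\bar w$ satisfies*

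$$\mathrm EF(\bar w)-F_*\le2(F(x)-F_*)+\frac{\|x-y\|^2}{hn}+h(q\sigma^2+G^2).$$

## 4. Two-Temperature Stochastic Gradient Method (TEMPGRAD)

The method has one parameter $K\ge1$, the ratio of its two temperatures. We call $K$ *admissible* if

$$\operatorname{tr}P\le d/K,\qquad\text{where } P=K\lambda\,(H+K\lambda I)^{-1}. \tag{3}$$

The trace of $P$ is a soft count of the eigenvalues of $H$ below $K\lambda$. The value $K=1$ is always admissible. If $K$ is admissible, so is every value in $[1,K]$.

Each stage calls Algorithm 1 in two ways.

- A *cold* call estimates the gradient of a smooth approximation of $F$. The estimate is noisy in all $d$ directions, and Euclidean acceleration would pay for all of them.
- A *hot* call estimates a map that, by Lemma 1(a), is the gradient of a convex function with Hessian at most $P$. Used as the mirror step, this map makes the method pay for only $\operatorname{tr}P$ directions.

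A hot call has a regularizer $K$ times weaker and a step size $K$ times larger than a cold call. The two therefore take the same number of iterations. Below, $C_0\ge4$ and $C_1$ are absolute constants fixed in the proof of Proposition 2.

> **Algorithm 2** STAGE$(c,K,\theta)$
>
> 1. Set $\beta=K^2\lambda$, $\mu=K\lambda$, $J=\lceil C_0K\rceil$, $\delta=1/(C_0J^4)$, and
> $$\eta=\min\left\{\frac{\theta}{d\sigma^2+K^2G^2},\ \frac{\delta}{L^2/\lambda+\beta}\right\},\qquad n=\left\lceil\frac{3\log(1/\delta)}{\eta\beta}\right\rceil.$$
> 2. Define COLD$(x)$ = SAMPLE$(x,\beta,\theta/d,\eta,n)$ and HOT$(p)$ = SAMPLE$(p,\mu,K\theta/d,K\eta,n)$.
> 3. Set $a_t=t/(8\beta)$, $A_t=t(t+1)/(16\beta)$, $p_0=c$, and $y_0=z_0=\mathrm{HOT}(p_0)$.
> 4. For $t=1,\dots,J$:
>    - $x_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$
>    - $v_t=\beta(x_t-\mathrm{COLD}(x_t))$ and $p_t=p_{t-1}-a_tv_t$
>    - $z_t=\mathrm{HOT}(p_t)$ and $y_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t$
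> 5. Output $\mathrm{SGD}_{\mathbb R^d}(y_J,\eta,n)$.

Let $\ell_K=\log(eK)$.

**Proposition 2.** *Assume (1) and (2), and let $K$ be admissible. For every $c\in\mathbb R^d$ and $\theta>0$, the output $c^+$ of Algorithm 2 satisfies*

$$\mathrm EF(c^+)-F_*\le\tfrac14(F(c)-F_*)+C_1\ell_K\theta .$$

> **Algorithm 3** TEMPGRAD$(w_0,K,\epsilon_0)$
>
> For $j=1,2,\dots$, set $\epsilon_j=2^{-j}\epsilon_0$ and $w_j=\mathrm{STAGE}\big(w_{j-1},K,\epsilon_j/(2C_1\ell_K)\big)$.
>
> When the budget of oracle calls is exhausted, output the last completed $w_j$.

For $0<\epsilon\le\epsilon_0$, define

$$B(K,\epsilon)=\ell_K\left(K^5+\frac{K^3L^2}{\lambda^2}\right)\log_2\frac{2\epsilon_0}{\epsilon},\qquad N(K,\epsilon)=\ell_K^2\,\frac{d\sigma^2/K+KG^2}{\lambda\epsilon}+B(K,\epsilon).$$

**Theorem 1.** *Assume (1) and (2), and let $K$ be admissible. With any budget of at least $CN(K,\epsilon)$ calls, Algorithm 3 returns $w$ with $\mathrm EF(w)-F_*\le\epsilon$.*

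*In particular, let $\lambda=\lambda_{\min}(H)$. Then $K_H=\sqrt{d/(\lambda\operatorname{tr}(H^{-1}))}$ is admissible, lies in $[1,\sqrt d]$, and gives*

$$N(K_H,\epsilon)=\ell_{K_H}^2K_HN_H+B(K_H,\epsilon)\ \le\ \sqrt d\,\log^2(ed)\,N_H+B(\sqrt d,\epsilon).$$

We illustrate the bound for $G=0$, ignoring logarithms and the term $B$. With $K=K_H$, the complexity is

$$\frac{\sigma^2}{\epsilon}\sqrt{\frac{d\operatorname{tr}(H^{-1})}{\lambda}}=\sqrt{N_{\rm SGD}\,N_H}.$$

If $\operatorname{tr}(H^{-1})=O(1/\lambda)$, the factor $d$ in the bounds of SGD and SADAGRAD thus becomes $\sqrt d$. This holds for dense gradients and for any orientation of $H$.

A larger $K$ may be admissible. Suppose that $k$ eigenvalues of $H$ equal $\lambda$, with $1\le k\le d/2$, and the others are at least $\Lambda\ge2\lambda$. Then $K=\min\{d/(2k),\sqrt{\Lambda/(2\lambda)}\}$ satisfies (3), and the complexity is of order

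$$\frac{\sigma^2}{\epsilon}\left(\frac k\lambda+\frac d{\sqrt{\lambda\Lambda}}\right).$$

For $\Lambda\ge\lambda(d/k)^2$ this is of the order of $N_H$, although the flat subspace is never identified.

## 5. A Variant for Non-Gaussian Noise

For smooth problems, a Gaussian oracle can be simulated. In place of (2), suppose a query returns $F'(w)+\zeta$, where $F'(w)\in\partial F(w)$ and

$$\|F'(w)\|\le L\|w-w_*\|,\quad \mathrm E\zeta=0,\quad \operatorname{Cov}(\zeta)\preceq\sigma^2I,\quad \mathrm E\|\zeta\|^4\le M^4\sigma^4. \tag{4}$$

Here $\sigma>0$ and $M\ge1$ are known. The law of $\zeta$ is unknown and may depend on $w$. The first condition holds for every $L$-smooth $F$.

One simulated call makes $3b$ real calls $\hat g_1,\dots,\hat g_{3b}$ at $w$. Let $\hat\Sigma$ be the Frobenius projection of

$$\frac1{2b}\sum_{i=1}^b(\hat g_{2i-1}-\hat g_{2i})(\hat g_{2i-1}-\hat g_{2i})^\top$$

onto $\{A:0\preceq A\preceq\sigma^2I\}$. The simulated call returns the average of the last $b$ responses plus a draw from $N(0,(2\sigma^2I-\hat\Sigma)/b)$.

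**Theorem 2.** *Assume (1) and (4), and let $K$ be admissible. With $b$ chosen as in Appendix D, Algorithm 3 on the simulated oracle returns $w$ with $F(w)-F_*\le\epsilon$ with probability at least $2/3$. The number of real calls is at most*

$$C\left(\ell_K^2\frac{d\sigma^2}{K\lambda\epsilon}+M^6B(K,\epsilon)^3\right).$$

**Remark:** The second term is polylogarithmic in $1/\epsilon$. No modulus of continuity of the Hessian or of the noise covariance enters it.

## 6. A Variant without Spectral Information

Whether $K$ is admissible depends on $H$. We therefore try several values and then optimize over the affine hull of the results. This hull has logarithmic dimension, so little of the Gaussian noise lies in it.

> **Algorithm 4** aTEMPGRAD$(w_0,\epsilon_0,T)$
>
> 1. Let $q=\lfloor\log_2d\rfloor+1$. Run Algorithm 3 for $K=1,2,\dots,2^{q-1}$, each with budget $T/(2q)$.
> 2. Let $\mathcal A$ be the affine hull of $w_0$ and the $q$ outputs. Set $\bar w_0=w_0$.
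> 3. For $j=1,2,\dots$, set $\bar w_j=\mathrm{SGD}_{\mathcal A}\big(\bar w_{j-1},h_j,\lceil8/(h_j\lambda)\rceil\big)$, where
> $$h_j=\min\left\{\frac{\epsilon_j}{2(q\sigma^2+G^2)},\frac{\lambda}{2L^2}\right\}.$$
> 4. Output the last $\bar w_j$ completed within $T/2$ further calls.

**Theorem 3.** *Assume (1) and (2). If $T\ge C\log(ed)N(K,\epsilon)$ for some admissible $K\le d$, then Algorithm 4 returns $w$ with $\mathrm EF(w)-F_*\le4\epsilon$. If $\lambda=\lambda_{\min}(H)$, it suffices that*

$$T\ge C\left(\sqrt d\,\log^3(ed)\,N_H+\log(ed)\,B(\sqrt d,\epsilon)\right).$$

## 7. Conclusion

For unconstrained strongly convex problems with the oracle (2), knowing only the smallest eigenvalue of the curvature matrix costs a factor of at most $\tilde O(\sqrt d)$ in the leading complexity term. The scalar-curvature bounds can lose a factor of order $d$. The gain comes from using large-step SGD on the objective as a mirror step.

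We have not optimized the constants or the term $B$, and we report no experiments. The optimal exponent of $d$ remains open, as do extensions to constraints and to second-order growth.

## Appendix: Proofs

We normalize $F_*=0$, so that $\|w-w_*\|^2\le2F(w)/\lambda$. We use two published facts.

**Fact 1** (Brascamp & Lieb, 1976). If $V(x)-\frac12x^\top Ax$ is convex and $A\succ0$, then the probability measure proportional to $e^{-V}$ has covariance at most $A^{-1}$.

**Fact 2** (Durmus et al., 2019, Lemma 5). Let $\rho$ and $\pi$ have finite second moments, let $\pi$ have finite entropy, and let $\rho^+=\rho*N(0,2sI)$ with $s>0$. Then

$$W^2(\rho^+,\pi)\le W^2(\rho,\pi)+2s\big(\mathrm{Ent}(\rho^+)-\mathrm{Ent}(\pi)\big).$$

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** Part (a) follows from Fact 1 and differentiation under the integral. In (b), the difference between the two sides is $\tau\,\mathrm{KL}(\mathrm{law}(Y)\,\|\,\pi_y)$.

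The function $U_y$ is locally Lipschitz, its gradient grows at most linearly, and $\pi_y$ has Gaussian tails. Integration by parts therefore gives $\mathrm E\langle\nabla U_y(X),X-w_*\rangle=\tau d$. By convexity of $F$,

$$\mathrm EF(X)+\gamma\,\mathrm E\langle X-y,X-w_*\rangle\le\tau d. \tag{5}$$

Part (c) follows from (5) and the identity

$$2\langle x-y,x-w_*\rangle=\|x-y\|^2+\|x-w_*\|^2-\|y-w_*\|^2. \tag{6}$$

By (a), $\gamma I\succeq\nabla^2\Phi\succeq\gamma I-\gamma^2(H+\gamma I)^{-1}\succ0$. So $y_*$ exists and $m(y_*)=y_*$. At $y=y_*$, the second term of (5) equals $\gamma\operatorname{tr}\operatorname{Cov}(X)\ge0$. Jensen's inequality now gives (d).

For (e), apply (b) at the center $(y+w_*)/2$ with $Y=(X+w_*)/2$. This gives

$$\Phi(y_*)\le\tfrac12\mathrm EU_y(X)-\tau\,\mathrm{Ent}(X)+\tau d\log2=\Phi(y)-\tfrac12\mathrm EU_y(X)+\tau d\log2 .$$

Apply Jensen's inequality to $U_y$. ∎

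**Lemma 2.** Let $\bar F$ be the average of $\mathrm EF$ over the query points. Telescoping the squared distances to $x$ and using (2) gives

$$\bar F-F(x)\le\frac{\|x-y\|^2}{2hn}+\frac h2\left(q\sigma^2+G^2+\frac{2L^2}{\lambda}\bar F\right).$$

The coefficient of $\bar F$ on the right is at most $1/2$, and $\mathrm EF(\bar w)\le\bar F$. ∎

### B. Proof of Proposition 1

Let $d_i=g(x_i)+\gamma(x_i-y)$. Each iteration subtracts $hd_i$ and then adds independent $N(0,2h\tau I)$ noise.

*Moments.* Put $r_i=\mathrm E\|x_i-w_*\|^2$ and $s_i=\mathrm E\|x_i-y\|^2$. Then

$$\mathrm E\|d_i\|^2\le2G^2+2L^2r_i+2\gamma^2s_i.$$

Expand $r_{i+1}$ using (6), $\langle\mathrm Eg(x),x-w_*\rangle\ge0$, $h\gamma\le1/4$ and $hL^2\le\gamma/4$. We obtain

$$r_{i+1}\le(1-h\gamma/2)r_i+h\gamma\|y-w_*\|^2+2h^2G^2+2h\tau d.$$

Let $R^2=\|y-w_*\|^2+(\tau d+hG^2)/\gamma$. By induction $r_i\le4R^2$, so $s_i\le10R^2$ and

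$$\mathrm E\|d_i\|^2\le\Gamma^2:=2G^2+20(L^2+\gamma^2)R^2.$$

*Contraction.* Let $E_i=W^2(\mathrm{law}(x_i),\pi_y)$ and $D_i=W^2(\mathrm{law}(x_i-hd_i),\pi_y)$. The triangle inequality gives

$$|\sqrt{D_i}-\sqrt{E_i}|\le h\Gamma. \tag{7}$$

Couple $x_i$ optimally with $X\sim\pi_y$, and draw $g(x_i)$ independently of $X$ given $x_i$. Since $U_y$ is $\gamma$-strongly convex,

$$D_i\le(1-h\gamma)E_i-2h\big(\mathrm EU_y(x_i)-\mathrm EU_y(X)\big)+h^2\Gamma^2.$$

For $i\ge1$, Fact 2 gives $E_i\le D_{i-1}+2h\tau(\mathrm{Ent}(x_i)-\mathrm{Ent}(X))$. Adding the two inequalities and applying Lemma 1(b) yields

$$D_i\le D_{i-1}-h\gamma E_i+h^2\Gamma^2.$$

By (7), $E_i\ge D_i/2-h^2\Gamma^2$. Hence $(1+h\gamma/2)D_i\le D_{i-1}+2h^2\Gamma^2$. Since $1+h\gamma/2\ge e^{h\gamma/3}$, we get $D_n\le\delta D_0+4h\Gamma^2/\gamma$.

Applying (7) at $i=0$ and $i=n$ gives $E_n\le4\delta E_0+Ch\Gamma^2/\gamma$. Finally, $E_0\le2R^2$ by Lemma 1(c), and $h\Gamma^2/\gamma\le2hG^2/\gamma+20\delta R^2$. ∎

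### C. Proofs of Proposition 2 and Theorem 1

Until $C_0$ is fixed in Step 6, constants $C$ do not depend on $C_0$. Note that $C_0K\le J\le2C_0K$.

Let $f$ be the function $\Phi$ for the cold parameters $(\beta,\theta/d)$, with minimizer $y_*$ and minimum $f_*$. Let $\Phi_{\rm h}$ and $m$ refer to the hot parameters $(\mu,K\theta/d)$. Define $\varphi(p)=\frac12\|p\|^2-\Phi_{\rm h}(p)/\mu$. By Lemma 1(a),

$$\nabla\varphi=m,\qquad 0\preceq\nabla^2\varphi\preceq P\preceq I. \tag{8}$$

**Step 1: the comparator.** Put $Q=(F(c)+\theta)/\lambda$ and $u=(1-1/J)y_*+m(c)/J$. By Lemma 1(c,d), the points $c$, $y_*$, $m(c)$ and $u$ all lie within $\sqrt{2Q}$ of $w_*$. Since $f$ is $\beta$-smooth,

$$A_J(f(u)-f_*)\le A_J\cdot\frac\beta2\cdot\frac{8Q}{J^2}\le Q. \tag{9}$$

Define

$$\Psi(p)=\varphi(p)-\langle p,u\rangle-\inf_{p'}\{\varphi(p')-\langle p',u\rangle\}.$$

We claim that the infimum is finite and that

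$$\Psi(c)\le5Q+(\theta/\lambda)\log J. \tag{10}$$

Let $Z$ follow the hot measure centered at $c$, and let $Y=(1-1/J)y_*+Z/J$. Then $\mathrm EY=u$ and $\mathrm{Ent}(Y)=\mathrm{Ent}(Z)-d\log J$. Set $V(x)=F(x)/\mu+\frac12\|x-c\|^2$. For every $p$, Lemma 1(b) gives

$$\varphi(p)-\langle p,u\rangle\ge\tfrac12\|c\|^2-\langle c,u\rangle-\mathrm EV(Y)+\frac{\theta}{\lambda d}\mathrm{Ent}(Y).$$

Its equality case gives

$$\varphi(c)-\langle c,u\rangle=\tfrac12\|c\|^2-\langle c,u\rangle-\mathrm EV(Z)+\frac{\theta}{\lambda d}\mathrm{Ent}(Z).$$

Since $V$ is convex and nonnegative, $\mathrm EV(Y)-\mathrm EV(Z)\le V(y_*)\le5Q$. This proves (10).

The function $\Psi$ is nonnegative and 1-smooth, so

$$\|m(p)-u\|^2\le2\Psi(p). \tag{11}$$

**Step 2: one iteration.** Write $m_t=m(p_t)$, $e_t=z_t-m_t$ and $\zeta_t=v_t-\nabla f(x_t)$. We have $y_t-x_t=(a_t/A_t)(z_t-z_{t-1})$ and $\beta a_t^2/(2A_t)\le1/8$. Smoothness and convexity of $f$ give

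$$A_tf(y_t)\le A_{t-1}f(y_{t-1})+a_tf(u)+a_t\langle\nabla f(x_t),z_t-u\rangle+\tfrac18\|z_t-z_{t-1}\|^2.$$

By (8), $\Psi$ is convex and 1-smooth in the norm $\|\cdot\|_P$. The co-coercivity inequality for such functions gives

$$a_t\langle v_t,m_t-u\rangle\le\Psi(p_{t-1})-\Psi(p_t)-\tfrac12\|m_t-m_{t-1}\|_{P^{-1}}^2.$$

Young's inequality and $P^{-1}\succeq I$ give

$$-a_t\langle\zeta_t,m_t-m_{t-1}\rangle\le a_t^2\|\zeta_t\|_P^2+\tfrac14\|m_t-m_{t-1}\|_{P^{-1}}^2,$$

$$\tfrac18\|z_t-z_{t-1}\|^2\le\tfrac14\|e_t-e_{t-1}\|^2+\tfrac14\|m_t-m_{t-1}\|_{P^{-1}}^2.$$

Let $\mathcal E_t=\mathrm E[A_t(f(y_t)-f_*)+\Psi(p_t)]$. Combining the four inequalities,

$$\begin{aligned}\mathcal E_t-\mathcal E_{t-1}\le{}&a_t(f(u)-f_*)+a_t^2\mathrm E\|\zeta_t\|_P^2+\tfrac14\mathrm E\|e_t-e_{t-1}\|^2\\&-a_t\mathrm E\langle\zeta_t,m_{t-1}-u\rangle+a_t\mathrm E\langle\nabla f(x_t),e_t\rangle.\end{aligned} \tag{12}$$

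**Step 3: sampling errors.** For each call of Algorithm 1, consider the distance $W$ between its conditional output law, given the past, and its target measure. Let $\omega_{\rm c}^2$ and $\omega_{\rm h}^2$ be the largest values of $\mathrm EW^2$ over the cold calls and the hot calls, respectively.

The conditional means of $\zeta_t$ and $e_t$, given the past of the respective call, have $L^2$ norms at most $\beta\omega_{\rm c}$ and $\omega_{\rm h}$. By Lemma 1(a), the cold measures have covariance at most $\frac{\theta}{\beta d}I$, and the hot measures at most $\frac{\theta}{\lambda d}P$. With (3), this gives

$$\begin{gathered}\mathrm E\|\zeta_t\|^2\le2\beta\theta+2\beta^2\omega_{\rm c}^2,\qquad \mathrm E\|\zeta_t\|_P^2\le\frac{2\beta\theta}{K}+2\beta^2\omega_{\rm c}^2,\\ \mathrm E\|e_t\|^2\le\frac{2\theta}{K\lambda}+2\omega_{\rm h}^2.\end{gathered} \tag{13}$$

Define

$$\Omega^2=J^4\omega_{\rm c}^2+J^2\omega_{\rm h}^2,\qquad S^2=\max_{0\le t\le J}\mathcal E_t+Q+\frac{C_0^4\theta}{\lambda}+\Omega^2.$$

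Both types of call satisfy the hypotheses of Proposition 1, by the choice of $\eta$ and $n$ and because $K\eta\cdot\mu=\eta\beta$. By induction, all iterates have finite second moments. Hence $S<\infty$.

**Step 4: sizes of the iterates.** Write $[X]=(\mathrm E\|X\|^2)^{1/2}$. By (11), (13) and Step 1, $[z_t-w_*]\le CS$. The points $x_t$ and $y_t$ are deterministic convex combinations of the $z_i$, so $[x_t-w_*]\le CS$ and $[y_t-w_*]\le CS$.

For $t\ge2$,

$$[\nabla f(y_{t-1})]^2\le\frac{2\beta S^2}{A_{t-1}},\qquad [x_t-y_{t-1}]=\frac{2}{t+1}[z_{t-1}-y_{t-1}]\le\frac{CS}{t}.$$

For $t=1$, $[\nabla f(x_1)]\le\beta[x_1-y_*]\le C\beta S$. In both cases,

$$a_t[\nabla f(x_t)]\le CS. \tag{14}$$

By (13), $a_t[\zeta_t]\le C(C_0\sqrt{\theta/\lambda}+J\omega_{\rm c})\le CS$. Summing the increments of $p_t$ gives $[p_t-w_*]\le CJS$.

Now apply Proposition 1, using $\eta G^2\le\theta/K^2$:

$$\omega_{\rm c}^2\le C\left(\frac{\theta}{K^4\lambda}+\delta S^2\right),\qquad \omega_{\rm h}^2\le C\left(\frac{\theta}{K^2\lambda}+\delta J^2S^2\right).$$

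Since $\delta J^4=1/C_0$,

$$\Omega^2\le C\left(\frac{C_0^4\theta}{\lambda}+\frac{S^2}{C_0}\right). \tag{15}$$

**Step 5: summation.** Sum (12) up to any $t\le J$, starting from $\mathcal E_0=\Psi(c)$.

- By (9), the first terms contribute at most $Q$.
- By (13), the two squared terms contribute at most $C((J/K)^3\theta/\lambda+\Omega^2)$.
- The vector $m_{t-1}$ is determined before the $t$-th cold call, and $\nabla f(x_t)$ before the call that produces $z_t$. So only the conditional means of $\zeta_t$ and $e_t$ enter the last two terms. By (11), (14) and Cauchy–Schwarz, these terms contribute at most $C(J^2\omega_{\rm c}+J\omega_{\rm h})S\le C\Omega S$.

Together with (10), this gives

$$S^2\le C\left(Q+(C_0^4+\log J)\frac\theta\lambda+\Omega^2+\Omega S\right).$$

Use $C\Omega S\le S^2/4+C^2\Omega^2$ and then (15). Once $C_0$ exceeds an absolute constant, the multiples of $S^2$ on the right total at most $S^2/2$. Therefore

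$$\lambda S^2\le C\big(F(c)+(C_0^4+\log J)\theta\big).$$

**Step 6: the output.** Since $A_J\ge C_0^2/(16\lambda)$, we have $\mathrm Ef(y_J)-f_*\le16\lambda S^2/C_0^2$.

Condition on $y_J$ and apply Lemma 2 with $x$ equal to the mean of the cold measure centered at $y_J$. We have $\eta L^2\le\lambda/2$, $1/(\eta n)\le\beta$ and $\eta(d\sigma^2+G^2)\le\theta$. Lemma 1(e) then gives

$$\mathrm EF(c^+)\le4(\mathrm Ef(y_J)-f_*)+5\theta\le\frac{C}{C_0^2}F(c)+C(C_0^2+\log J)\theta.$$

Fix $C_0$ large enough for Step 5 and for $C/C_0^2\le1/4$. The last term is then at most $C_1\ell_K\theta$ for an absolute constant $C_1$. This proves Proposition 2. ∎

**Theorem 1.** By Proposition 2 and induction, $\mathrm EF(w_j)\le\epsilon_{j-1}/4+\epsilon_j/2=\epsilon_j$. A stage makes a deterministic number of calls,

$$(2J+2)n\le C\ell_K\left(\frac{d\sigma^2/K+KG^2}{\lambda\theta}+K^5+\frac{K^3L^2}{\lambda^2}\right).$$

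Substitute $\theta=\epsilon_j/(2C_1\ell_K)$ and sum over $j\le\lceil\log_2(\epsilon_0/\epsilon)\rceil$. The total is at most $CN(K,\epsilon)$.

For the second claim, $1/\lambda\le\operatorname{tr}(H^{-1})\le d/\lambda$ gives $K_H\in[1,\sqrt d]$. Admissibility follows from $\operatorname{tr}P\le K_H\lambda\operatorname{tr}(H^{-1})=d/K_H$. The same identity gives $d\sigma^2/(K_H\lambda)=K_H\sigma^2\operatorname{tr}(H^{-1})$. ∎

### D. Proof of Theorem 2

We first show that a simulated call is within total variation distance $CM^3/\sqrt b$ of $N(F'(w),2\sigma^2I/b)$. By scaling, take $\sigma=1$. Write $\Sigma=\operatorname{Cov}(\zeta)$, and let $\zeta',\zeta_1,\dots,\zeta_b$ be independent copies of $\zeta$.

The covariance estimate is unbiased before projection, and projection cannot increase its error. Therefore

$$\mathrm E\|\hat\Sigma-\Sigma\|_F^2\le\frac{\mathrm E\|\zeta-\zeta'\|^4}{4b}\le\frac{4M^4}{b}.$$

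Condition on $\hat\Sigma$. The error of the simulated call, multiplied by $\sqrt b$, is distributed as the independent sum

$$b^{-1/2}\sum_{i=1}^b\zeta_i+N(0,I-\hat\Sigma)+\xi,\qquad \xi\sim N(0,I).$$

For a measurable set $A$, let $\phi(x)=\Pr(x+\xi\in A)$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives $\|\nabla^2\phi\|_F\le\sqrt2$ and $|\nabla^3\phi[v,v,v]|\le\sqrt6\|v\|^3$.

Replace the $\zeta_i$ one at a time by $N(0,\Sigma)$ vectors (Lindeberg's method). The first two moments agree, and all third absolute moments are at most $CM^3$. By Taylor's theorem, the probability of $A$ changes by at most $CM^3/\sqrt b$ in total.

The argument of $\phi$ is now Gaussian with covariance $I+\Sigma-\hat\Sigma$. Interpolate this covariance linearly to $I$. Along the interpolation, the derivative of $\mathrm E\phi$ is $\frac12\mathrm E\langle\nabla^2\phi,\hat\Sigma-\Sigma\rangle$. The probability of $A$ thus changes by at most $\|\hat\Sigma-\Sigma\|_F$. Averaging over $\hat\Sigma$ proves the claim.

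Now let $N_1=\ell_K^2d\sigma^2/(K\lambda\epsilon)$ and $B=B(K,\epsilon)\ge1$. Choose

$$b=\lceil N_1/B+C_2M^6B^2\rceil$$

for a large absolute constant $C_2$. The ideal Gaussian oracle satisfies (2) with $G=0$ and variance $2\sigma^2/b$. By Theorem 1, Algorithm 3 with these parameters reaches expected error $\epsilon/6$ within $C(N_1/b+B)\le2CB$ calls. By Markov's inequality, it fails with probability at most $1/6$.

Couple the simulated and ideal runs call by call. They differ with probability at most $CBM^3/\sqrt b$, which is at most $1/6$ for large $C_2$. The number of real calls is at most $CbB\le C(N_1+M^6B^3)$. ∎

### E. Proof of Theorem 3

Round $K$ down to a power of two $K'$. Then $K'$ is admissible, is among the values tried, and has $N(K',\epsilon)\le2N(K,\epsilon)$. Let $x$ minimize $F$ on $\mathcal A$. Since $\mathcal A$ contains the output of the run with $K'$, Theorem 1 gives $\mathrm EF(x)\le\epsilon$.

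Condition on $\mathcal A$. For $y\in\mathcal A$, strong convexity gives $\|y-x\|^2\le2F(y)/\lambda$. By Lemma 2,

$$\mathrm EF(\bar w_j)\le2F(x)+\tfrac14\mathrm EF(\bar w_{j-1})+\tfrac12\epsilon_j.$$

By induction, $\mathrm EF(\bar w_j)\le3F(x)+\epsilon_j$. Reaching $\epsilon_j\le\epsilon$ takes at most

$$C\left(\frac{q\sigma^2+G^2}{\lambda\epsilon}+\Big(1+\frac{L^2}{\lambda^2}\Big)\log_2\frac{2\epsilon_0}{\epsilon}\right)\le CqN(K,\epsilon)$$

calls, because $K\le d$. Averaging over $\mathcal A$ gives expected error at most $4\epsilon$. The last claim follows by taking $K=K_H$. ∎
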